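\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\def\FFF{\mathcal{F}}
\def\design{\mathcal{X}}
\def\pp{\boldsymbol{p}}
\def\one{\boldsymbol{1}}
\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\PP{\mathbb{P}}
\def\TT{\mathbb{T}}
\def\eps{\varepsilon}
\def\Id{\mathrm{Id}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Sparse representation of extremal negative dependence for high-dimensional Bernoulli distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The means of a $d$-dimensional Bernoulli distribution can be matched with $d+1$ support points, whereas the general bound for matching its correlations is of order $d^2$. We prove that a nearly linear support is enough for extremal negative dependence. The means are assumed to lie in $[\delta,1-\delta]$, the dimension is large, and constants depend on $\delta>0$. Every such Fr\'echet class contains a $\Sigma$-countermonotonic distribution with all pairwise correlations negative and $O(d\log d)$ support points. For equal means, every attainable common correlation, including the minimal one, is attained exactly on $O(d\log^2d)$ points. Negative correlations require at least $d$ points. Our main theorem also shows that, for $\delta d\le k\le(1-\delta)d$, a balanced incomplete block design with $d$ points and $m$ blocks of size $k$, possibly repeated, exists whenever the divisibility conditions hold and $m\ge Cd\log d$. This is within a logarithmic factor of Fisher's inequality.
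\end{abstract}

\section*{Introduction}

The Bernoulli probability mass functions (pmfs) with mean vector $\pp$ form a convex polytope $\FFF_d(\pp)$, whose extremal points have at most $d+1$ support points \citep{FS18}. Their sparsity makes them usable in dimensions where a general pmf cannot even be stored, and has motivated the constructions of \citet{FS24,FS26}. The pmfs of minimal aggregate risk are the $\Sigma$-countermonotonic ones \citep{PW15,CMMS25}. They form a face of the polytope, so minimal risk is also attained on sparse pmfs.

\citet{FS25} find all the extremal points for $d=3$ and a common mean $p$, and their description shows what sparsity can cost. For $p$ close to $1/2$, each $\Sigma$-countermonotonic extremal point has a positively correlated pair. To combine minimal risk with negative correlation of every pair, they pass to the exchangeable $\Sigma$-countermonotonic pmf. For fixed $p$ and growing $d$ this pmf has exponentially many support points, as does the maximum entropy pmf of \citet{CMMS25}. We ask how many points are really needed.

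Carath\'eodory's theorem reproduces any first and second moments on at most $\binom{d+1}{2}+1$ points \citep{Wynn77,KM94,FPR26}. This order is necessary for pairwise independence with certain unequal means \citep{KM97}. Hadamard matrices and finite geometries give linear supports for special parameters. For general parameters we know of no earlier subquadratic bound for $\Sigma$-countermonotonic pmfs with negative correlations.

When $p=k/d$, matching the correlations of the exchangeable pmf is the problem of finding a balanced incomplete block design with few distinct blocks, studied by \citet{Wynn77} and \citet{FH77} for survey sampling. The existence theory of \citet{Wil75} concerns fixed $k$. For general $k$, \citet{KLP17} obtain designs with polynomially many blocks. Their local limit theorem is set in dimension $\binom d2$ and needs more blocks than that.

Fix $\delta>0$, let all the means lie in $[\delta,1-\delta]$, and let $d$ be large. With constants depending only on $\delta$, we prove the following.
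\begin{enumerate}
\item The second moments of the uniform distribution on vectors with $k$ ones are reproduced exactly by $m$ equally weighted vectors, as soon as $m\ge Cd\log d$ and the necessary divisibility conditions hold. Our main result, Theorem \ref{main}, also covers nearby integer moment matrices.
\item For every real common mean $p$ in this range, every attainable common correlation is attained on $O(d\log^2d)$ points (Theorem \ref{equal}).
\item For unequal means in this range, there is a $\Sigma$-countermonotonic pmf on $O(d\log d)$ points with all covariances at most $-c/d$ (Theorem \ref{unequal}).
\end{enumerate}
These bounds are optimal up to logarithmic factors, apart from the trivial case of correlation one. Some restriction on the means is necessary: for $p=2/d$ the support must be quadratic.

To prove the main theorem we construct one Bernoulli variable at a time, so that each step involves at most $d$ linear equations. Rounding one binary digit at a time, an idea taken from \citet{LSV86}, reduces these to homogeneous equations in unknown signs. We solve the latter by Fourier inversion, following \citet{KLP17} and \citet{HR19}. The new step is a comparison between log-concave integrals, which works with only $O(d\log d)$ unknowns. For matrices with independent entries, this order was reached with the second moment method by \citet{Pot18} and \citet{ANW22}. Our matrices are strongly dependent. We therefore need a deterministic criterion, and we need the solution to be random enough to preserve that criterion for the next variable.

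Section \ref{sec:prel} sets the notation and gives the lower bounds. Section \ref{sec:main} proves the main theorem. Section \ref{sec:corr} treats extremal correlations, first for equal and then for unequal means. Section \ref{sec:games} applies the results to variance allocation, and Section \ref{sec:conc} lists open questions.

\section{High-dimensional Bernoulli distributions}\label{sec:prel}

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\preceq$ for the positive semidefinite order. The distance from $u\in\RR$ to the nearest integer is $|u|_\TT$. Throughout, $\delta\in(0,1/2]$ is fixed.

\subsection{Geometrical representation}

Let $\design_k$ be the set of vectors in $\{0,1\}^d$ with $k$ ones. We write $\FFF_d(p)$ for the class with all means equal to $p$. Let $X$ have pmf in $\FFF_d(\pp)$, and put $S=\sum_iX_i$ and $\mu=\sum_ip_i$. The vector $X$ is $\Sigma$-countermonotonic if $\sum_{i\in J}X_i$ and $\sum_{i\notin J}X_i$ are countermonotonic for every $J\subseteq[d]$. By Theorem 4.1 of \citet{CMMS25}, this holds if and only if $S$ is minimal in convex order, that is,
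\[
S\in\{\lfloor\mu\rfloor,\lceil\mu\rceil\}\quad\text{almost surely}.
\]
We only use this last description.

\begin{proposition}\label{lower}
\begin{enumerate}
\item If all the pairwise correlations of $X$ are negative, or all equal some $\rho<1$, then $X$ has at least $d$ support points.
\item If $X\in\FFF_d(p)$ is $\Sigma$-countermonotonic with non-positive correlations and $dp\ge2$, then $X$ has at least $p^{-2}$ support points.
\end{enumerate}
\end{proposition}

\begin{proof}
For the first claim it suffices to show that the covariance matrix $\Gamma$ has rank at least $d-1$. This is clear for a common correlation $\rho<1$. In the other case, suppose that $\Gamma a=0$ with $a\ne0$ and $a_d=0$. The vector $|a|$ of absolute values satisfies $|a|^\top\Gamma|a|\le a^\top\Gamma a=0$, so $\Gamma|a|=0$. But the last entry of $\Gamma|a|$ is negative, a contradiction.

For the second claim, each support point has two coordinates equal to one, so its mass is at most $p^2$.
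\end{proof}

\subsection{Matrix representation}

Let $k$ be an integer with $\delta d\le k\le(1-\delta)d$, let $Y$ be uniform on $\design_k$, and put $G^0=E[YY^\top]$. Thus
\[
G^0_{ii}=\frac kd,\qquad G^0_{il}=\frac{k(k-1)}{d(d-1)}\quad(i\ne l).
\]
The eigenvalues of $G^0$ are $k^2/d$ and $k(d-k)/(d(d-1))$, so
\begin{equation}\label{eig}
G^0\succeq\tfrac\delta2\,\Id .
\end{equation}
The conditional means of $Y$ are affine:
\[
Z_n:=E[Y_{n+1}\mid Y_1,\dots,Y_n]=\frac{k-Y_1-\dots-Y_n}{d-n}.
\]
The variables $U_{n+1}=Y_{n+1}-Z_n$ are centred and mutually orthogonal. If $r=d-n\ge2$, then
\begin{equation}\label{innov}
E[U_{n+1}^2]=E[Z_n(1-Z_n)]=\frac{r-1}{r}\,\PP(Y_1=1,Y_2=0)\ge\frac\delta4 .
\end{equation}

\begin{definition}
A symmetric integer $d\times d$ matrix $G$ is \emph{$m$-admissible} if $\sum_iG_{ii}=km$ and $\sum_lG_{il}=kG_{ii}$ for every $i$.
\end{definition}

Every sum of $m$ matrices $cc^\top$ with $c\in\design_k$ is $m$-admissible.

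\section{Exact representation}\label{sec:main}

Our main result says that, close to $mG^0$, admissibility is also sufficient.

\begin{theorem}\label{main}
There is $C=C(\delta)$ with the following property. Let $d\ge C$, $\delta d\le k\le(1-\delta)d$ and $m\ge Cd\log d$. Let $G$ be $m$-admissible, with $|G_{il}-mG^0_{il}|\le15$ for all $i,l$. Then there are $c_1,\dots,c_m\in\design_k$, not necessarily distinct, such that $G=\sum_{j}c_jc_j^\top$.
\end{theorem}

The number $15$ is the tolerance needed in Section \ref{sec:corr}. Taking $G=mG^0$ gives the following.

\begin{corollary}\label{designs}
For $d,k,m$ as in Theorem \ref{main}, there are $m$ subsets of $[d]$ of size $k$, not necessarily distinct, covering all pairs equally often if and only if $mk/d$ and $mk(k-1)/(d(d-1))$ are integers.
\end{corollary}

\subsection{Balanced signs}

In this subsection and the next, $K\ge1$ and $\omega,\gamma,\sigma\in(0,1/2]$ are fixed. We say that \emph{$m$ is large} if $m\ge2$ and $m\ge C_1d\log m$, where $C_1$ is sufficiently large in terms of these four constants.

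Let $A\in\{0,1\}^{N\times m}$ have rank $N$, with $1\le N\le d$, and let $V\subseteq\RR^m$ be its row space. We write $y_T$ for the restriction of $y$ to $T\subseteq[m]$. Vectors indexed by a subset of $[m]$ are extended by zeros. For $\theta\in\RR^N$ and $J\subseteq[m]$ put
\[
y^\theta=A^\top\theta,\qquad
D(\theta)=\min_{\zeta\in\ZZ^N}\frac{\|y^{\theta-\zeta}\|}{\sqrt m},\qquad
R_J(\theta)=\sum_{j\in J}|y^\theta_j|_\TT^2 .
\]
We shall use the grid $\Theta_N=(m^{-2}\ZZ\cap[0,1))^N$, which has at most $m^{2d}$ points. Replacing $\theta$ by a nearest grid point modulo $\ZZ^N$ changes each $|y^\theta_j|^2_\TT$ by at most $d/m^2\le1/m$.

\begin{definition}
The matrix $A$ is \emph{regular} if
\begin{itemize}
\item[(A1)] $\|y^\zeta\|\ge4\omega\sqrt m$ for all $\zeta\in\ZZ^N\setminus\{0\}$;
\item[(A2)] $\|y_T\|^2\le\frac Km\bigl(d+t\log\frac{em}{t}\bigr)\|y\|^2$ for all $y\in V$ and all $T$ of size $t\ge1$.
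\end{itemize}
A set $J\subseteq[m]$ is \emph{$\gamma$-rich} if $R_J(\theta)\ge\gamma m$ whenever $D(\theta)\ge\omega$. It is \emph{even} if $A\one_J\in2\ZZ^N$.
\end{definition}

Any superset of a $\gamma$-rich set is $\gamma$-rich.

\begin{lemma}\label{rich}
Let $A$ be regular, $J$ be $\gamma$-rich and $m$ be large.
\begin{itemize}
\item[(i)] $R_J(\theta)\ge\gamma m\min\{1,D(\theta)^2\}$ for all $\theta$.
\item[(ii)] $\|y_{J\setminus T}\|^2\ge\gamma\|y\|^2$ for all $y\in V$ and $|T|\le2\gamma m$.
\item[(iii)] The columns of $A$ indexed by $J$ generate the group $\ZZ^N$.
\item[(iv)] Let $\xi\in\{\pm1\}^J$ be random, with $Ee^{\langle w,\xi\rangle}\le2^de^{\|w\|^2}$ for all $w$. For each fixed $\tau\in\{\pm1\}^J$, the set $\{j\in J:\xi_j=\tau_j\}$ is $\gamma/4$-rich with probability at least $1-1/m$.
\end{itemize}
\end{lemma}

\begin{proof}
By (A1), $D(\theta)=\|y^\theta\|/\sqrt m$ whenever the right side is at most $2\omega$.

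(i) Only the case $0<D(\theta)<\omega$ needs proof. For $h=\lceil\omega/D(\theta)\rceil$ we have $D(h\theta)=hD(\theta)\in[\omega,2\omega]$. Hence
\[
R_J(\theta)\ge h^{-2}R_J(h\theta)\ge\frac{\gamma mD(\theta)^2}{4\omega^2}\ge\gamma mD(\theta)^2 .
\]

(ii) Scale $y=y^\theta$ so that $\|y\|^2=\omega^2m$. Then $D(\theta)=\omega$, and $\|y_{J\setminus T}\|^2\ge R_J(\theta)-|T|/4\ge\gamma m/2\ge\gamma\|y\|^2$.

(iii) Otherwise a non-trivial character of $\ZZ^N$ is trivial on these columns. This gives $\theta\notin\ZZ^N$ with $R_J(\theta)=0$, contrary to (i).

(iv) Put $w^\theta_j=\tau_j|y_j^\theta|_\TT^2$ for $j\in J$, so that $\|w^\theta\|^2\le m/16$. The exponential Markov inequality gives
\[
\PP(\langle w^\theta,\xi\rangle<-\gamma m/4)\le2^de^{-\gamma^2m/4}.
\]
By a union bound over $\Theta_N$, with probability at least $1-1/m$ we have $\langle w^\theta,\xi\rangle\ge-\gamma m/4-1$ for all $\theta\in\RR^N$. The set $J'$ in the statement satisfies $2R_{J'}(\theta)=R_J(\theta)+\langle w^\theta,\xi\rangle$, and the claim follows.
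\end{proof}

We need a standard concentration result \citep{BL76,BoL00}. Suppose that a probability measure on a Euclidean space has density $e^{-\Phi}$, where $\Phi-\gamma\|\cdot\|^2/2$ is convex and may take the value $+\infty$. Then every $L$-Lipschitz function $g$ satisfies
\begin{equation}\label{conc}
\Var g\le L^2/\gamma,\qquad \PP(g\ge Eg+a)\le e^{-\gamma a^2/(2L^2)}\quad(a\ge0).
\end{equation}

\begin{proposition}\label{signs}
Let $A$ be regular, $J$ be $\gamma$-rich and even, and $m$ be large. Then $A\eps=0$ has a solution $\eps\in\{\pm1\}^J$, and a uniformly random solution satisfies
\begin{equation}\label{subg}
Ee^{\langle w,\eps\rangle}\le2e^{\|w\|^2}\qquad\text{for all }w\in\RR^m .
\end{equation}
\end{proposition}

\begin{proof}
Let $\xi$ be uniform on $\{\pm1\}^J$. Since $J$ is even, $A\xi/2$ is an integer vector. Fourier inversion gives
\begin{equation}\label{fourier}
E\bigl[e^{\langle w,\xi\rangle}1_{\{A\xi=0\}}\bigr]
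=\int_{\RR^N/\ZZ^N}\prod_{j\in J}\cosh(w_j+\pi\mathrm{i}\,y_j^\theta)\,d\theta .
\end{equation}
Define
\[
\psi(u)=\max\{|\cos\pi u|,2^{-1/2}\},\qquad \chi(u)=\cos(\pi u)\,1_{\{|u|\le1/4\}} .
\]
We have $\psi(u)\le\exp(-|u|_\TT^2)$ and $\chi(u)\ge1-16u^2$. Also,
\begin{equation}\label{cosh}
|\cosh(a+\pi\mathrm{i}u)|^2=\cos^2\pi u+\sinh^2a\le\psi(u)^2\cosh2a\le\psi(u)^2e^{2a^2}.
\end{equation}

Let $\Omega=\{\theta:|y^\theta_j|\le1/4\text{ for all }j\in J\}$. If two points of $\Omega$ differ by $\zeta\in\ZZ^N$, then $y^\zeta_J=0$, so $\zeta=0$ by Lemma \ref{rich}(ii). We may thus regard $\Omega$ as a subset of the torus. For $T\subseteq J$ put
\[
\Lambda_T=\int_{\RR^N}\prod_{j\in J\setminus T}\chi(y_j^\theta)\,d\theta,\qquad\Lambda=\Lambda_\emptyset .
\]
The integrand of $\Lambda$ is at least $1/2$ on $[-m^{-2},m^{-2}]^N$, so $\Lambda\ge m^{-2d}$. We claim that
\begin{equation}\label{claim}
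\int_{(\RR^N/\ZZ^N)\setminus\Omega}\ \prod_{j\in J}\psi(y^\theta_j)\,d\theta\le\frac\Lambda3 .
\end{equation}
Given the claim, \eqref{fourier} is at least $2\Lambda/3$ for $w=0$. By \eqref{cosh} it is at most $\frac43\Lambda e^{\|w\|^2}$ for every $w$. The proposition follows by division.

To prove \eqref{claim}, put $\kappa_t=\frac K{\gamma m}(d+t\log\frac{em}t)$. We can choose a constant $\beta\in(0,\gamma/8]$ such that, for large $m$,
\begin{equation}\label{kappa}
\kappa_t\log\frac{100m}t\le\frac1{128}\qquad(1\le t\le16\beta m).
\end{equation}
In particular $\kappa_t\le1/128$ in this range. By Lemma \ref{rich}(i), the points with $D(\theta)^2>\beta$ contribute at most $e^{-\gamma\beta m}\le\Lambda/6$ to \eqref{claim}.

Every other point outside $\Omega$ has a representative with $\|y^\theta\|^2\le\beta m$. For this representative the set $T=\{j\in J:|y_j^\theta|>1/4\}$ has size $t\in[1,16\beta m]$. The points with a given $T$ contribute at most
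\[
\Lambda_T\,\PP_T\bigl(\|y_T\|\ge\sqrt t/4\bigr),
\]
where $\PP_T$ is the probability measure on $V$ with density proportional to $\prod_{j\in J\setminus T}\chi(y_j)$.

This measure is symmetric. Since $-\log\chi(u)-u^2/2$ is convex, Lemma \ref{rich}(ii) shows that it is well defined and satisfies \eqref{conc}. By (A2), the functions $\|y_T\|$ and $y_j$, $j\in T$, are $\sqrt{\gamma\kappa_t}$-Lipschitz on $V$. Hence $E_Ty_j^2\le\kappa_t$ for $j\in T$, and $E_T\|y_T\|\le\sqrt t/8$. By \eqref{conc} and \eqref{kappa},
\[
\PP_T\bigl(\|y_T\|\ge\sqrt t/4\bigr)\le e^{-t/(128\kappa_t)}\le\Bigl(\frac t{100m}\Bigr)^t .
\]
Moreover, for $j\in T$,
\[
\Lambda_{T\setminus\{j\}}/\Lambda_T=E_T\chi(y_j)\ge1-16\kappa_t\ge1/2,
\]
so $\Lambda_T\le2^t\Lambda$ by induction on $t$. There are at most $(em/t)^t$ sets of size $t$. Their total contribution is therefore at most $\Lambda\sum_{t\ge1}(2e/100)^t<\Lambda/6$, which proves \eqref{claim}.
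\end{proof}

\subsection{Exact rounding}

The next proposition turns an approximate fractional solution of a linear system into an exact binary one. The binary solution obeys estimates similar to those of independent rounding. Put $\alpha=\sigma^2/40$.

\begin{proposition}\label{round}
Let $A$ be regular and $m$ be large. Let $z\in[0,1]^m$ be such that $I=\{j:\sigma\le z_j\le1-\sigma\}$ is $\gamma$-rich. Let $b\in\ZZ^N$ satisfy
\begin{equation}\label{close}
|\langle\theta,b-Az\rangle|\le\tfrac18\sigma\sqrt\gamma\,\|y^\theta\|\qquad\text{for all }\theta .
\end{equation}
Then there is a random $x\in\{0,1\}^m$ with $Ax=b$, and with $x_j=z_j$ whenever $z_j\in\{0,1\}$, such that
\begin{align}
Ee^{\langle w,x-z\rangle}&\le6e^{5\|w\|^2}&&\text{for all }w\in\RR^m,\label{Ra}\\
E\prod_{j=1}^m\Bigl(\frac{\Psi_j(x_j)}{\Psi_j(z_j)}\Bigr)^{\alpha}&\le m&&\text{for all affine }\Psi_j:[0,1]\to[\tfrac12,1].\label{Rb}
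\end{align}
\end{proposition}

\begin{proof}
\emph{Step 1: a dyadic solution.} By Lemma \ref{rich}(ii) and \eqref{close}, the linear functional $y_I^\theta\mapsto\langle\theta,b-Az\rangle$ has norm at most $\sigma/8$. So there is $v\in\RR^I$ with $A(z+v)=b$ and $\|v\|\le\sigma/8$.

Let $z'$ be a nearest point of $2^{-H}\ZZ^m$ to $z+v$. The integer vector $2^H(b-Az')$ is bounded independently of $H$. By Lemma \ref{rich}(iii) it equals $Ag$ for some $g\in\ZZ^I$, also bounded independently of $H$. For $H$ large enough, $z^*=z'+2^{-H}g$ satisfies
\[
Az^*=b,\qquad \|z^*-z-v\|\le\min\{\sigma/8,1/m\}.
\]
It lies in $[0,1]^m$ and agrees with $z$ wherever $z_j\in\{0,1\}$.

\emph{Step 2: removing the binary digits.} Let $h_0$ be the least integer with $2^{1-h_0}\le\sigma/2$, and take $H>h_0$. Starting from $z^H=z^*$, we construct $z^h\in2^{-h}\ZZ^m$ with $Az^h=b$ for $h=H-1,\dots,0$. Let $O_h$ be the set of indices at which $2^hz^h$ is odd. For $h\ge1$ this set is even, because $A\one_{O_h}\equiv2^hb\equiv0\pmod2$.

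Suppose first that $h>h_0$. A uniformly random even subset of $I$ has density at most $2^d$ with respect to a uniformly random subset of $I$. By Lemma \ref{rich}(iv), applied twice, there is an even set $J'\subseteq I$ such that both $J'$ and $J''=J'\triangle O_h$ are $\gamma/4$-rich. The set $J''$ is even too. Take independent sign vectors $\eps'$ on $J'$ and $\eps''$ on $J''$ from Proposition \ref{signs}, and put
\[
z^{h-1}=z^h+2^{-h}(\eps'+\eps'').
\]
Since $\eps'+\eps''$ is odd exactly on $O_h$, we have $z^{h-1}\in2^{1-h}\ZZ^m$.

Suppose next that $1\le h\le h_0$. If $O_h$ is $4^{h-h_0-2}\gamma$-rich, take $\eps$ on $O_h$ from Proposition \ref{signs} and put $z^{h-1}=z^h+2^{-h}\eps$. Otherwise declare a failure. After a failure, use independent fair signs on the sets $O_h$ and give up the equation $Az^h=b$.

Failure is unlikely. At level $h_0+1$, condition on the past and on $\eps'$. Each $j\in J''$ then belongs to $O_{h_0}$ for exactly one value of $\eps''_j$. Likewise, for $2\le h\le h_0$, each $j\in O_h$ belongs to $O_{h-1}$ for exactly one value of $\eps_j$. By \eqref{subg} and Lemma \ref{rich}(iv), the probability of failure is at most $h_0/m\le1/2$.

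All the vectors $z^h$ lie in $[0,1]^m$. Indeed, coordinates in $I$ start within $\sigma/4$ of $z$ and move by at most $\sigma/2$ in total at levels $h>h_0$. Every other move takes an odd multiple of $2^{-h}$ to an adjacent even multiple. In particular, coordinates with $z_j\in\{0,1\}$ never move. We let $x$ be $z^0$ conditioned on there being no failure. This conditioning at most doubles the expectation of a non-negative variable.

\emph{Step 3: the estimates.} Before conditioning, each sign vector satisfies \eqref{subg} given the past. The difference $z^0-z^*$ is a convex combination of $0$ and of twice these sign vectors. By convexity, $Ee^{\langle w,z^0-z^*\rangle}\le2e^{4\|w\|^2}$. As $\|z^*-z\|\le1$, the left side of \eqref{Ra} is at most $4e^{\|w\|+4\|w\|^2}\le6e^{5\|w\|^2}$.

For \eqref{Rb} we use the inequality $\log(1+u)\le u-u^2/4$, valid for $-1<u\le1$. For $j\in I$, write $\Psi_j(x_j)/\Psi_j(z_j)=1+a_j(x_j-z_j)$ and note that $|x_j-z_j|\ge\sigma$. Then \eqref{Ra} gives
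\[
E\prod_{j\in I}\Bigl(\frac{\Psi_j(x_j)}{\Psi_j(z_j)}\Bigr)^{2\alpha}
\le6\exp\Bigl(\bigl(20\alpha^2-\tfrac12\alpha\sigma^2\bigr)\|a\|^2\Bigr)=6 .
\]

Outside $I$, only one sign vector $\eps$ acts at each level. It multiplies the product $\prod_{j\notin I}\Psi_j(z^h_j)$ by a factor $\prod_{j\in O_h\setminus I}(1+a_j\eps_j)$, where $a$ is now determined by the past. By \eqref{subg}, the $2\alpha$-th power of this factor has conditional mean at most $2\exp((4\alpha^2-\alpha/2)\|a\|^2)\le2$. We use this bound for the at most $\log_2m$ levels with $2^h\le m$. Step 1 and the other levels move each coordinate outside $I$ by at most $3/m$ in total, and $\log\Psi_j$ is $1$-Lipschitz. Hence
\[
E\prod_{j\notin I}\Bigl(\frac{\Psi_j(x_j)}{\Psi_j(z_j)}\Bigr)^{2\alpha}\le2e^3m .
\]
By the Cauchy--Schwarz inequality, the left side of \eqref{Rb} is at most $\sqrt{12e^3m}\le m$.
\end{proof}

\subsection{Affine functions of the exchangeable vector}

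From now on we fix $\sigma=\delta/2$ and $\omega=\sqrt\delta/12$. For $0\le n\le d-2$ put $n'=\min\{n,d-3\}$. For $\theta=(\theta_0,\dots,\theta_{n'})$ define
\[
\ell_\theta=\theta_0+\sum_{i=1}^{n'}\theta_iY_i,\qquad
F_{n,\theta}=1_{\{\sigma\le Z_n\le1-\sigma\}}\,|\ell_\theta|_\TT^2 .
\]
Thus $F_{n,\theta}$ is a function of $Y_1,\dots,Y_n$ with values in $[0,1/4]$. We omit $Y_{d-2}$ from $\ell_\theta$ when $n=d-2$ because, on the event $Z_{d-2}=1/2$, it is determined by the earlier coordinates. The following lemma will supply the rich sets.

\begin{lemma}\label{slice}
There is $\gamma_0=\gamma_0(\delta)\in(0,1)$ such that, if $d\ge1/\gamma_0$ and $E\ell_{\theta-\zeta}^2\ge\omega^2/2$ for all $\zeta\in\ZZ^{n'+1}$, then $EF_{n,\theta}\ge\gamma_0$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of counterexamples with $d\to\infty$ and $EF_{n,\theta}\to0$. Put $r=d-n$, and $\theta_i=0$ for $i>n'$. Passing to a subsequence, we are in one of two cases.
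\begin{enumerate}
\item $r\to\infty$. Since $EZ_n=k/d$ and $\Var Z_n\le1/(4r)$, we have $\PP(\sigma\le Z_n\le1-\sigma)\to1$. Put $q=0$ and let $B$ be the sure event.
\item $r$ is constant. Put $q=d-n'-1=\max\{r-1,2\}$. Let $B$ be the event that the last $q$ coordinates equal a fixed pattern with $\lfloor q/2\rfloor$ ones. Then $\PP(B)$ is bounded away from zero for large $d$, and $1/4\le Z_n\le2/3$ on $B$.
\end{enumerate}
In both cases $E[|\ell_\theta|_\TT^2\mid B]\to0$. With $d'=d-q$ we have $\theta_{d'}=0$. Given $B$, the first $d'$ coordinates are exchangeable, and for large $d$ any two of them differ with probability at least $\delta/2$.

Let $W=\frac1{d'}\sum_{1\le i<l\le d'}|\theta_i-\theta_l|_\TT^2$. By averaging, there is a matching of $[d']$ on which the sum $W'$ of the terms $|\theta_i-\theta_l|_\TT^2$ is at least $W$. Let $\widetilde W\in[0,W']$ be the part of this sum coming from pairs with $Y_i\ne Y_l$. Swapping the entries of the matched pairs independently at random preserves the conditional law. Using $|\cos\pi u|\le\exp(-|u|_\TT^2)$ and then convexity, we obtain
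\[
\bigl|E[e^{2\pi\mathrm{i}\ell_\theta}\mid B]\bigr|\le E[e^{-\widetilde W}\mid B]\le1-\tfrac\delta2(1-e^{-W'}).
\]
The left side tends to one, so $W\to0$.

Choose $i_0\in[d']$ with $\sum_{l=1}^{d'}|\theta_l-\theta_{i_0}|_\TT^2\le2W$. Since $\theta_{d'}=0$, after subtracting integers we have $|\theta_l|\le2\sqrt{2W}$ for all $l\ge1$. Eventually,
\[
\Var\ell_\theta\le\sum_{l=1}^d(\theta_l-\theta_{i_0})^2\le2(q+1)W\to0 .
\]
Furthermore $|E\ell_\theta|_\TT^2\le2E[|\ell_\theta|_\TT^2\mid B]+2\Var(\ell_\theta)/\PP(B)\to0$. Subtracting an integer from $\theta_0$ now gives $E\ell_\theta^2\to0$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

We construct the rows $x_1,\dots,x_d\in\{0,1\}^m$ of the matrix with columns $c_1,\dots,c_m$. Put $\gamma=\gamma_0/4$. The constant $K$ found below depends only on $\delta$, so $m$ is large in the above sense if $C$ is large enough.

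\medskip\noindent\emph{The induction hypothesis.} After $n$ rows have been chosen, let $c_j^n=(x_1(j),\dots,x_n(j))$ be the $j$-th partial column, and put
\[
s_n=k\one-\sum_{i\le n}x_i,\qquad z_n=\frac{s_n}{d-n},\qquad u_i=x_i-z_{i-1}\quad(i\le n).
\]
For $t\in[m]$, let $\mathcal W_t$ be the union, over all $T\subseteq[m]$ of size $t$, of a $1/2$-net of the unit sphere of $\RR^T$. We may take $|\mathcal W_t|\le(5em/t)^t$. Let $\mathcal T$ be the family of all the functions $F_{n,\theta}$ with $0\le n\le d-2$ and $\theta\in\Theta_{n'+1}$, so that $|\mathcal T|\le dm^{2d}$. Define
\begin{align*}
\mathcal Q_n&=\sum_{t=1}^m\frac{2^{-t}}{|\mathcal W_t|}\sum_{w\in\mathcal W_t}\exp\Bigl(\frac1{40}\sum_{i\le n}\langle w,u_i\rangle^2\Bigr),\\
\mathcal P_n&=\frac1{|\mathcal T|}\sum_{F\in\mathcal T}\ \prod_{j=1}^m\Bigl(\frac{E[1-F\mid(Y_1,\dots,Y_n)=c_j^n]}{E[1-F]}\Bigr)^\alpha .
\end{align*}
We prove by induction on $n\le d-1$ that the rows can be chosen so that
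\begin{itemize}
\item[(H1)] $\langle x_i,x_l\rangle=G_{il}$ for $i,l\le n$, and each $c^n_j$ is a possible value of $(Y_1,\dots,Y_n)$;
\item[(H2)] $\mathcal Q_n\le27^n$ and $\mathcal P_n\le(3m)^n$.
\end{itemize}
Both hold for $n=0$. From (H1) and admissibility we get, for $l\le n$,
\begin{equation}\label{ident}
\langle s_n,\one\rangle=\sum_{i>n}G_{ii},\qquad
\langle s_n,x_l\rangle=\sum_{i>n}G_{il},\qquad
\langle s_n,s_n\rangle=\sum_{i,i'>n}G_{ii'} .
\end{equation}
Once we reach $n=d-1$, the binary vector $x_d=s_{d-1}$ therefore completes the construction.

Assume (H1) and (H2) for some $n\le d-2$. We shall apply Proposition \ref{round} to the matrix $A$ with rows $\one,x_1,\dots,x_{n'}$, with
\[
z=z_n,\qquad b=(G_{n+1,n+1},G_{1,n+1},\dots,G_{n',n+1}).
\]

\medskip\noindent\emph{Comparison of norms.} Let $\Delta=G-mG^0$. Then $\|\Delta\|\le15d\le\delta m/4$, so \eqref{eig} gives $\frac m2G^0\preceq G\preceq2mG^0$. Let $\Pi$ be the orthogonal projection of $\RR^d$ that averages the last $d-n$ coordinates. By (H1) and \eqref{ident}, the $d$ vectors $x_1,\dots,x_n,z,\dots,z$ have Gram matrix $\Pi G\Pi$. Their sum is $k\one$.

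Given $\theta$, define $\varphi\in\RR^d$ by $\varphi_i=\theta_i+\theta_0/k$, where $\theta_i=0$ for $i>n'$. Then $\Pi\varphi=\varphi$ and $\ell_\theta=\langle\varphi,Y\rangle$, and $y^\theta$ is the combination of those $d$ vectors with coefficients $\varphi$. Hence $\|y^\theta\|^2=\varphi^\top G\varphi$, and
\begin{equation}\label{norms}
\frac{\delta m}4\|\varphi\|^2\le\frac m2E\ell_\theta^2\le\|y^\theta\|^2\le2mE\ell_\theta^2 .
\end{equation}
In particular $A$ has full row rank. Since $G^0$ commutes with $\Pi$,
\[
\langle\theta,b-Az\rangle=\varphi^\top G(\Id-\Pi)e_{n+1}=\varphi^\top\Delta(\Id-\Pi)e_{n+1}.
\]
The absolute value of this is at most $30\sqrt d\,\|\varphi\|\le60\sqrt{d/(\delta m)}\,\|y^\theta\|$. Thus \eqref{close} holds.

\medskip\noindent\emph{The matrix $A$ is regular.} Let $\theta$ be a non-zero integer vector. If $\theta_i\ne0$ for some $i\ge1$, then $|\varphi_i-\varphi_d|\ge1$, and $\|y^\theta\|^2\ge\delta m/8$ by \eqref{norms}. Otherwise $\|y^\theta\|^2\ge m$. This proves (A1).

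For any real $\theta$, write $\ell_\theta=a_0+\sum_{i\le n'}a_iU_i$. Then $y^\theta=a_0\one+\sum_{i\le n'}a_iu_i$, and $\|y^\theta\|^2\ge\delta m\|a\|^2/8$ by \eqref{innov} and \eqref{norms}. The bound on $\mathcal Q_n$ gives
\[
\sum_{i\le n}\langle w,u_i\rangle^2\le40\Bigl(d\log27+t\log\frac{10em}t\Bigr)\qquad(w\in\mathcal W_t).
\]
By the net property, four times this bound holds for every unit vector $w$ supported on $t$ coordinates. For such $w$ we also have $\langle w,\one\rangle^2\le t$. Applying the Cauchy--Schwarz inequality to $\langle w,y^\theta\rangle$ gives (A2), with $K$ depending only on $\delta$.

\medskip\noindent\emph{The set $I$ is rich.} Let $F=F_{n,\theta}$ with $\theta$ in the grid. This is a function of the first $n$ coordinates, and $\sum_jF(c_j^n)=R_I(\theta)$. The bound on $\mathcal P_n$ gives
\[
\sum_j\log\bigl(1-F(c^n_j)\bigr)-m\log(1-EF)\le\frac{5d\log m}{\alpha}.
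\]
As $-2u\le\log(1-u)\le-u$ on $[0,1/4]$, we get $2R_I(\theta)\ge mEF-5\alpha^{-1}d\log m$.

Now let $\theta$ be any vector with $D(\theta)\ge\omega$. By \eqref{norms} and Lemma \ref{slice}, $EF_{n,\theta}\ge\gamma_0$. Passing to a nearest grid point,
\[
R_I(\theta)\ge\frac{\gamma_0m}2-\frac{5d\log m}{2\alpha}-2\ge\gamma m .
\]

\medskip\noindent\emph{The next row.} Let $x_{n+1}$ be the random vector given by Proposition \ref{round}. It agrees with $z$ wherever $z$ is $0$ or $1$, so the extended columns are possible values of $(Y_1,\dots,Y_{n+1})$. If $n\le d-3$, the equation $Ax_{n+1}=b$ gives the rest of (H1).

If $n=d-2$, the inner product with $x_{d-2}$ remains to be checked. Here $s_n$ has entries in $\{0,1,2\}$, and $x_{d-1}$ equals $0$ where $s_n=0$ and $1$ where $s_n=2$. By \eqref{ident},
\[
\langle x_{d-1},s_n\rangle=\langle x_{d-1},\one\rangle+\tfrac12\langle s_n,s_n-\one\rangle=G_{d-1,d-1}+G_{d-1,d}.
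\]
Substituting the definition of $s_n$ and using admissibility gives $\langle x_{d-1},x_{d-2}\rangle=G_{d-2,d-1}$, as required.

Finally we verify (H2). For a unit vector $w$ and an independent standard Gaussian $g$, \eqref{Ra} gives
\[
Ee^{\langle w,u_{n+1}\rangle^2/40}=Ee^{g\langle w,u_{n+1}\rangle/\sqrt{20}}\le6Ee^{g^2/4}<9 .
\]
So $E\mathcal Q_{n+1}\le9\mathcal Q_n$. For $F\in\mathcal T$, let $\Psi_j$ be the affine function with
\[
\Psi_j(\epsilon)=E[1-F\mid(Y_1,\dots,Y_{n+1})=(c_j^n,\epsilon)],\qquad\epsilon=0,1,
\]
taken constant if only one value of $\epsilon$ is possible. Its value at $z(j)$ is the conditional mean of $1-F$ given $c_j^n$. Hence \eqref{Rb} gives $E\mathcal P_{n+1}\le m\mathcal P_n$. By Markov's inequality, both bounds in (H2) hold for $n+1$ with probability at least $1/3$. We fix such an outcome, which completes the induction. \qed

\section{Extremal correlations}\label{sec:corr}

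For some $k$ the divisibility conditions of Corollary \ref{designs} force $m$ to be of order $d^2$. Unequal masses remove this obstruction. In both constructions below the masses decrease geometrically, and each group of points corrects the error left by the previous ones. This feedback principle is familiar from quantization; see \citet{CG16}.

\subsection{Equal means}

Write $dp=\lfloor dp\rfloor+\vartheta$. If $X\in\FFF_d(p)$ has all pairwise correlations equal to $\rho$, then $\Var S=dp(1-p)(1+(d-1)\rho)$. Also $\Var S\ge\vartheta(1-\vartheta)$, with equality exactly when $X$ is $\Sigma$-countermonotonic. Therefore
\[
\rho\ge\rho_{\min}:=\frac1{d-1}\Bigl(\frac{\vartheta(1-\vartheta)}{dp(1-p)}-1\Bigr),
\]
and $\rho_{\min}$ is the correlation of the exchangeable $\Sigma$-countermonotonic pmf.

\begin{theorem}\label{equal}
There is $C=C(\delta)$ such that, for all $d\ge C$, $p\in[\delta,1-\delta]$ and $\rho\in[\rho_{\min},1]$, some pmf in $\FFF_d(p)$ has all pairwise correlations equal to $\rho$ and at most $Cd\log^2d$ support points. For $\rho=\rho_{\min}$ it is $\Sigma$-countermonotonic.
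\end{theorem}

We first show that admissible matrices close to multiples of $G^0$ always exist.

\begin{lemma}\label{lattice}
Let $d\ge3$. For every integer $W\ge1$ there is a $W$-admissible matrix $H$ with $|H_{il}-WG^0_{il}|\le5$ for all $i,l$.
\end{lemma}

\begin{proof}
Choose integers $r_i=Wk/d+a_i$ with $|a_i|<1$ and $\sum_ia_i=0$. Consider the symmetric matrix with zero diagonal and off-diagonal entries
\[
WG^0_{il}+\frac{k-1}{d-2}(a_i+a_l).
\]
Its row sums are the integers $(k-1)r_i$. By the integrality theorem for bipartite flows, its entries can be rounded up or down to give an integer matrix $B$ with the same row and column sums. Put $B'=(B+B^\top)/2$.

The pairs at which $B'$ is not an integer form a graph with even degrees. The number of its edges is even, because $\sum_{i<l}B'_{il}=W\binom k2$. Add two parallel copies of every edge of a Hamiltonian path. The resulting multigraph has an Euler circuit of even length. Along it, alternately add and subtract $1/2$ from the corresponding symmetric entries of $B'$. This makes all entries integers, preserves the row sums, and changes each entry by at most $3/2$. Finally put $r_i$ on the diagonal. The total change in any entry is at most $2+1+3/2<5$.
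\end{proof}

\begin{proof}[Proof of Theorem \ref{equal}]
Let $\delta d/2\le k\le(1-\delta/2)d$. We first find a sparse pmf $f_k$ on $\design_k$ with second moment matrix $G^0$. Let $m=O(d\log d)$ be the least integer allowed by Theorem \ref{main} for $\delta/2$, and put $L=\lceil2\log_2d\rceil$.

For $m_1,\dots,m_L\in\{m,m+1\}$ define $W_0=0$ and $W_t=2W_{t-1}+m_t$. As the $m_t$ vary, $W_L$ takes $2^L\ge d^2$ consecutive values. We can therefore make it divisible by $d(d-1)$. Put $H_0=0$ and $H_L=W_LG^0$, which is $W_L$-admissible. For $0<t<L$ let $H_t$ be given by Lemma \ref{lattice} with $W=W_t$.

The matrix $G_t=H_t-2H_{t-1}$ is $m_t$-admissible, and its entries are within $15$ of those of $m_tG^0$. Theorem \ref{main} represents it by $m_t$ points of $\design_k$. Give each of these points mass $2^{L-t}/W_L$. Since
\[
\sum_t2^{L-t}m_t=W_L,\qquad\sum_t2^{L-t}G_t=W_LG^0,
\]
we obtain the required $f_k$, with at most $L(m+1)$ support points.

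Now take $k=\lfloor dp\rfloor$. The mixture $(1-\vartheta)f_k+\vartheta f_{k+1}$ belongs to $\FFF_d(p)$, is $\Sigma$-countermonotonic, and has equal correlations. They must equal $\rho_{\min}$. Mixing it with the upper Fr\'echet bound, which has two support points, gives every $\rho\in[\rho_{\min},1]$.
\end{proof}

The masses of $f_k$ are rational. Thus, for all large $d$ and all $\delta d\le k\le(1-\delta)d$, with no divisibility condition, there is a balanced incomplete block design with block size $k$ and $O(d\log^2d)$ distinct blocks.

\subsection{Unequal means}

For unequal means there is no exchangeable pmf to imitate. We instead construct a pmf with strictly negative covariances and approximate its moments. This argument does not use Section \ref{sec:main}.

\begin{theorem}\label{unequal}
There are positive constants $c$ and $C$, depending only on $\delta$, such that for all $d\ge C$ and $\pp\in[\delta,1-\delta]^d$ some $\Sigma$-countermonotonic pmf in $\FFF_d(\pp)$ has at most $Cd\log d$ support points and satisfies $\Cov(X_i,X_l)\le-c/d$ for all $i\ne l$.
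\end{theorem}

We use three known facts.

\emph{Pivotal rounding} \citep{DT98,Sri01}. If $z\in[0,1]^n$ has integer sum, there is a Bernoulli vector with mean $z$, constant sum and non-positive pairwise covariances.

\emph{Spectral sparsification} \citep{BSS12}. Let $M=\sum_av_av_a^\top$ be a finite sum with $v_a\in\RR^n$, and let $0<\epsilon<1$. There are weights $s_a\ge0$, of which $O(n/\epsilon^2)$ are non-zero, such that $M\preceq\sum_as_av_av_a^\top\preceq(1+\epsilon)M$.

\emph{Correlated signs}, by the device of \citet{Kri79}. Let $B$ be symmetric with zero diagonal and $\|B\|\le1/2$. The matrix $B'$ with entries $\sin(\pi B_{ab}/2)$ has norm at most $\sinh(\pi/4)<1$, because the operator norm is submultiplicative for entrywise products. The signs of a Gaussian vector with covariance $\Id+B'$ then have second moment matrix $\Id+B$. Apply this with one extra coordinate, and multiply all the signs by the extra one. We find that, if $\|b\|\le1/4$ and $\|B\|\le1/4$, there are random signs with
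\begin{equation}\label{krivine}
E\eps_a=b_a,\qquad E[\eps_a\eps_{a'}]=B_{aa'}\quad(a\ne a').
\end{equation}

Assume for now that $\sum_ip_i=k$ is an integer. For a pmf $f$ on $\design_k$, with arbitrary means, put $M(f)=E[\xi\xi^\top]$, where $\xi=(1,X-\pp)\in\RR^{d+1}$. The difference of any two such matrices belongs to the linear space
\[
\mathcal L=\Bigl\{\begin{pmatrix}0&u^\top\\u&B\end{pmatrix}:\ B=B^\top,\ \langle u,\one\rangle=0,\ B\one=0,\ B_{ii}=(1-2p_i)u_i\Bigr\}.
\]

\begin{lemma}\label{ball}
There are $c_0,\eta\in(0,1)$, depending only on $\delta$, such that for large $d$ there is $f^0\in\FFF_d(\pp)$ on $\design_k$ with the following properties. Its pairwise covariances are at most $-c_0/d$. Moreover, for every $\Delta\in\mathcal L$ with $\|\Delta\|\le\eta$, we have $M(f^0)+\Delta=M(f)$ for some pmf $f$ on $\design_k$.
\end{lemma}

\begin{proof}
Let $\tau=\delta/4$, $h=\lceil\tau^{-2}\rceil$ and $g=\lfloor d/h\rfloor$. Partition $[d]$ into $g$ groups of sizes $n_a\in[h,2h]$, mark an ordered pair in each group, and relabel $[d]$ uniformly at random. We call the result the configuration. Let $v_a=e_i-e_l$, where $(i,l)$ is the marked pair of group $a$, and let $\mu_a$ be the sum of the means in that group. Given the configuration, choose the following independently.
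\begin{itemize}
\item Integers $N_a\in\{\lfloor\mu_a\rfloor,\lceil\mu_a\rceil\}$ with means $\mu_a$, sum $k$ and non-positive pairwise covariances, by pivotal rounding.
\item For each group, a uniformly random permutation $\zeta_a$ of a fixed vector with entries in $\{0,\pm1\}$, sum zero and at most one zero. Distinct entries of $\zeta_a$ have covariance at most $-1/n_a$.
\item A vector of signs $(\eps_a)$, whose law is specified below.
\end{itemize}
On group $a$ form the vector
\[
\pp+\frac{N_a-\mu_a}{n_a}\one+\tau\zeta_a+\tau\eps_av_a .
\]
Its entries lie in $[0,1]$ and sum to $N_a$. Apply pivotal rounding independently in each group to obtain $X\in\design_k$.

Let $f^0$ be the pmf of $X$ when the signs are fair and independent. Given the configuration, $X$ then has mean $\pp$, and coordinates in different groups have non-positive covariance. Two coordinates in group $a$ have covariance at most
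\[
\frac1{4n_a^2}-\frac{\tau^2}{n_a}\le-\frac{\tau^2}{4h}.
\]
Any two coordinates share a group with probability at least $h/(2d)$. So we can take $c_0=\tau^2/8$.

Now let $u\perp\one$, let $H$ be symmetric with zero diagonal and $H\one=0$, and suppose that $\|u\|,\|H\|\le1/16$. By \eqref{krivine} we can choose the signs so that, given the configuration,
\[
E\eps_a=\langle v_a,u\rangle,\qquad E[\eps_a\eps_{a'}]=v_a^\top Hv_{a'}\quad(a\ne a').
\]
Compared with $f^0$, the mean of $X$ changes by
\[
\tau E\sum_av_av_a^\top u=\kappa_1u,\qquad\kappa_1=\frac{2\tau g}{d-1}.
\]
Pairs of coordinates in different groups change $E[(X-\pp)(X-\pp)^\top]$ by
\[
\tau^2E\sum_{a\ne a'}(v_a^\top Hv_{a'})\,v_av_{a'}^\top=\kappa_2H,\qquad\kappa_2=\frac{4\tau^2g(g-1)}{d(d-3)} .
\]
To verify this, fix $i\ne l$. They are marked in different groups with probability $4g(g-1)/(d(d-1))$. Their partners $i',l'$ are then uniformly distributed distinct indices outside $\{i,l\}$, and $H\one=0$ gives
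\[
E\bigl[(e_i-e_{i'})^\top H(e_l-e_{l'})\bigr]=\Bigl(1+\frac2{d-2}+\frac2{(d-2)(d-3)}\Bigr)H_{il}=\frac{d-1}{d-3}H_{il}.
\]
Given the configuration, the second moments about $\pp$ within group $a$ depend on the signs only through $E\eps_a$, and each changes by at most $|E\eps_a|\le2\|u\|$. Their total contribution is thus a matrix $L(u)$, not depending on $H$, with $\|L(u)\|\le4h\|u\|$.

For large $d$, both $\kappa_1$ and $\kappa_2$ are bounded below in terms of $\delta$. Given $\Delta\in\mathcal L$ with blocks $u_0$ and $B_0$, take
\[
u=u_0/\kappa_1,\qquad H=(B_0-L(u))/\kappa_2 .
\]
The case $H=0$ of the construction shows that the matrix with blocks $u_0$ and $L(u)$ belongs to $\mathcal L$. Hence our $H$ has zero diagonal and zero row sums. If $\eta$ is small enough, then $\|u\|,\|H\|\le1/16$, and the resulting pmf has moment matrix $M(f^0)+\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{unequal}]
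Suppose first that $\sum_ip_i=k$ is an integer, and put $M^0=M(f^0)$. The covariance matrix of $f^0$ has zero row sums, negative off-diagonal entries and diagonal entries at most $1/4$. Hence $\|M^0\|\le1$.

Start with $\Delta_1=0$. Given $\Delta_t\in\mathcal L$ with $\|\Delta_t\|\le\eta$, Lemma \ref{ball} provides a pmf with moment matrix $M^0+\Delta_t$. Sparsify it with $\epsilon=\eta/4$ and normalize the total mass, which is the top left entry of the matrix. This gives a pmf $g_t$ on $O(d)$ points of $\design_k$ with $\|M(g_t)-M^0-\Delta_t\|\le\eta/2$. Put
\[
\Delta_{t+1}=2\bigl(M^0+\Delta_t-M(g_t)\bigr),
\]
which again belongs to $\mathcal L$ and has norm at most $\eta$. By telescoping,
\[
M^0=\sum_{t=1}^T2^{-t}M(g_t)+2^{-T}\bigl(M^0+\tfrac12\Delta_{T+1}\bigr).
\]
By Lemma \ref{ball}, the matrix in the last bracket is the moment matrix of a pmf on $\design_k$. By Carath\'eodory's theorem, some pmf $g^*$ on at most $d$ points of $\design_k$ has the same means as that pmf. The mixture $\sum_{t\le T}2^{-t}g_t+2^{-T}g^*$ has mean exactly $\pp$, and its covariances are within $2^{-T}$ of those of $f^0$. With $T=\lceil\log_2(2d/c_0)\rceil$, they are at most $-c_0/(2d)$, and there are $O(d\log d)$ support points.

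In general, write $\sum_ip_i=k+\vartheta$ with $0\le\vartheta<1$. Apply the integer case, with $\delta/2$ in place of $\delta$, to $\pp-\frac\vartheta d\one$ and to $\pp+\frac{1-\vartheta}d\one$. Mix the two pmfs with weights $1-\vartheta$ and $\vartheta$. The mixture is $\Sigma$-countermonotonic with mean $\pp$. Mixing adds only $\vartheta(1-\vartheta)/d^2$ to each covariance, so the covariances remain at most $-c/d$ for large $d$.
\end{proof}

\section{Variance allocation}\label{sec:games}

The variance game of $X$ is $\nu(J)=\Var S_J$, where $S_J=\sum_{i\in J}X_i$. Its Shapley value is $\phi_i=\Cov(X_i,S)$ \citep{CSV18}. In dimension three, \citet{FS25} compare the games of the $\Sigma$-countermonotonic extremal points with the submodular game of the exchangeable pmf. Our results give submodular games of minimal total risk on nearly linear supports.

\begin{proposition}
Let all the means lie in $[\delta,1-\delta]$ and let $d$ be large.
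\begin{enumerate}
\item For equal means, some pmf on $O(d\log^2d)$ points has exactly the variance game of the exchangeable $\Sigma$-countermonotonic pmf. Its Shapley value is $\phi_i=\vartheta(1-\vartheta)/d$, where $\vartheta=dp-\lfloor dp\rfloor$.
\item For any such means, some $\Sigma$-countermonotonic pmf on $O(d\log d)$ points has a submodular variance game, and
\[
\sum_{i\in J}\phi_i\le\nu(J)-\frac cd\,|J|(d-|J|)\qquad\text{for all }J\subseteq[d].
\]
\end{enumerate}
\end{proposition}

\begin{proof}
The game depends only on the covariance matrix, so the first claim follows from Theorem \ref{equal}. For the second, use Theorem \ref{unequal} and the identities
\begin{gather*}
\nu(J\cup J')+\nu(J\cap J')-\nu(J)-\nu(J')=2\Cov(S_{J\setminus J'},S_{J'\setminus J}),\\
\sum_{i\in J}\phi_i=\nu(J)+\Cov(S_J,S_{[d]\setminus J}).\qedhere
\end{gather*}
\end{proof}

Thus every non-empty proper subportfolio is charged strictly less than its stand-alone variance.

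\section{Conclusion and further research}\label{sec:conc}

For means bounded away from zero and one, minimal aggregate risk and negative correlation of every pair can be achieved together on a support only logarithmically larger than the bound $d+1$ for extremal points. For equal means, one more logarithmic factor suffices to reproduce the exchangeable correlation matrix exactly.

We do not know whether the logarithmic factors are necessary. Nor have we determined the minimal support when $p\to0$ with $dp\ge2$, for which Proposition \ref{lower} gives only a lower bound. Finally, the proof of Theorem \ref{main} establishes existence but does not provide a polynomial-time algorithm. An efficient method for the sign equations of Proposition \ref{signs} would be the main step towards one.

\begin{thebibliography}{99}

\bibitem[Altschuler and Niles-Weed(2022)]{ANW22}
Altschuler, D.~J. and Niles-Weed, J. (2022). The discrepancy of random rectangular matrices. \emph{Random Structures \& Algorithms}, 60:551--593.

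\bibitem[Batson et~al.(2012)]{BSS12}
Batson, J., Spielman, D.~A., and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. \emph{SIAM Journal on Computing}, 41:1704--1721.

\bibitem[Bobkov and Ledoux(2000)]{BoL00}
Bobkov, S.~G. and Ledoux, M. (2000). From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{Geometric and Functional Analysis}, 10:1028--1052.

\bibitem[Brascamp and Lieb(1976)]{BL76}
Brascamp, H.~J. and Lieb, E.~H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{Journal of Functional Analysis}, 22:366--389.

\bibitem[Chou and G\"unt\"urk(2016)]{CG16}
Chou, E. and G\"unt\"urk, C.~S. (2016). Distributed noise-shaping quantization: I. Beta duals of finite frames and near-optimal quantization of random measurements. \emph{Constructive Approximation}, 44:1--22.

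\bibitem[Colini-Baldeschi et~al.(2018)]{CSV18}
Colini-Baldeschi, R., Scarsini, M., and Vaccari, S. (2018). Variance allocation and Shapley value. \emph{Methodology and Computing in Applied Probability}, 20:919--933.

\bibitem[Cossette et~al.(2025)]{CMMS25}
Cossette, H., Marceau, E., Mutti, A., and Semeraro, P. (2025). Extremal negative dependence and the strongly Rayleigh property. arXiv:2504.17679.

\bibitem[Deville and Till\'e(1998)]{DT98}
Deville, J.-C. and Till\'e, Y. (1998). Unequal probability sampling without replacement through a splitting method. \emph{Biometrika}, 85:89--101.

\bibitem[Fontana et~al.(2026)]{FPR26}
Fontana, R., Perrone, E., and Rapallo, F. (2026). Characterization of multi-way binary tables with uniform margins and fixed correlations. arXiv:2601.07369.

\bibitem[Fontana and Semeraro(2018)]{FS18}
Fontana, R. and Semeraro, P. (2018). Representation of multivariate Bernoulli distributions with a given set of specified moments. \emph{Journal of Multivariate Analysis}, 168:290--303.

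\bibitem[Fontana and Semeraro(2024)]{FS24}
Fontana, R. and Semeraro, P. (2024). High dimensional Bernoulli distributions: algebraic representation and applications. \emph{Bernoulli}, 30:825--850.

\bibitem[Fontana and Semeraro(2025)]{FS25}
Fontana, R. and Semeraro, P. (2025). Geometrical representation and dependence structure of three-dimensional Bernoulli distributions. arXiv:2512.06786.

\bibitem[Fontana and Semeraro(2026)]{FS26}
Fontana, R. and Semeraro, P. (2026). Fr\'echet classes of high-dimensional Bernoulli distributions. arXiv:2612.11479.

\bibitem[Foody and Hedayat(1977)]{FH77}
Foody, W. and Hedayat, A. (1977). On theory and applications of BIB designs with repeated blocks. \emph{Annals of Statistics}, 5:932--945.

\bibitem[Hoberg and Rothvoss(2019)]{HR19}
Hoberg, R. and Rothvoss, T. (2019). A Fourier-analytic approach for the discrepancy of random set systems. In \emph{Proceedings of the 30th ACM--SIAM Symposium on Discrete Algorithms}.

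\bibitem[Karloff and Mansour(1997)]{KM97}
Karloff, H. and Mansour, Y. (1997). On construction of $k$-wise independent random variables. \emph{Combinatorica}, 17:91--107.

\bibitem[Koller and Megiddo(1994)]{KM94}
Koller, D. and Megiddo, N. (1994). Constructing small sample spaces satisfying given constraints. \emph{SIAM Journal on Discrete Mathematics}, 7:260--274.

\bibitem[Krivine(1979)]{Kri79}
Krivine, J.-L. (1979). Constantes de Grothendieck et fonctions de type positif sur les sph\`eres. \emph{Advances in Mathematics}, 31:16--30.

\bibitem[Kuperberg et~al.(2017)]{KLP17}
Kuperberg, G., Lovett, S., and Peled, R. (2017). Probabilistic existence of regular combinatorial structures. \emph{Geometric and Functional Analysis}, 27:919--972.

\bibitem[Lov\'asz et~al.(1986)]{LSV86}
Lov\'asz, L., Spencer, J., and Vesztergombi, K. (1986). Discrepancy of set-systems and matrices. \emph{European Journal of Combinatorics}, 7:151--160.

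\bibitem[Potukuchi(2018)]{Pot18}
Potukuchi, A. (2018). Discrepancy in random hypergraph models. arXiv:1811.01491.

\bibitem[Puccetti and Wang(2015)]{PW15}
Puccetti, G. and Wang, R. (2015). Extremal dependence concepts. \emph{Statistical Science}, 30:485--517.

\bibitem[Srinivasan(2001)]{Sri01}
Srinivasan, A. (2001). Distributions on level-sets with applications to approximation algorithms. In \emph{Proceedings of the 42nd IEEE Symposium on Foundations of Computer Science}.

\bibitem[Wilson(1975)]{Wil75}
Wilson, R.~M. (1975). An existence theory for pairwise balanced designs, III: Proof of the existence conjectures. \emph{Journal of Combinatorial Theory, Series A}, 18:71--79.

\bibitem[Wynn(1977)]{Wynn77}
Wynn, H.~P. (1977). Convex sets of finite population plans. \emph{Annals of Statistics}, 5:414--418.

\end{thebibliography}

\end{document}
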